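# Topological Obstructions to Graphical Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical obstacles to maintaining graphical structure in a consensus belief assume that probabilities are combined state by state. We ask what happens if the combination function is only required to be continuous, anonymous, and unanimous. Any one Bayesian network can then be maintained, and so can all Markov networks at once. We prove that there are *two* Bayesian networks that cannot both be maintained, for any number of agents greater than one, even when all beliefs are strictly positive. The same holds for one Markov network together with the independence of a single pair of events. The cause is a hole in the set of beliefs respecting both structures, which we detect by exhibiting a figure eight as the fixed set of a group of symmetries. In the other direction, we show that a single function can maintain every Markov network and every polytree. Another can maintain every unconditional independence along with any given Bayesian network.

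## 1 Introduction

Imagine that you must announce, before a panel of epidemiologists meets, how their probability assessments will be merged. You know that the panel will adopt one of two Bayesian networks, but not which. Whichever network they share, you would like the merged distribution to respect it. Beyond that you ask for little. The panelists should count equally, complete agreement should be honored, and a small revision by one panelist should have a small effect. Can you announce such a rule?

For one network the answer is yes: average the conditional probability tables. But Pennock and Wellman [1999] point out that this procedure depends on the network used, and the panel's beliefs might respect both. For Markov networks they show that the difficulty disappears, since the logarithmic opinion pool maintains all of them at once. For Bayesian networks they prove an impossibility theorem, building on Genest and Wagner [1987].

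That theorem assumes that the consensus probability of a state is determined, up to normalization, by the agents' probabilities for that same state. This is a strong restriction for a graphical modeler, and table averaging already violates it. Is the conflict caused by the restriction, or by the graphs?

This paper shows that the answer depends on the graphs. Section 2 gives the definitions and reviews earlier work. In Section 3 we construct two Bayesian networks for which the desired rule does not exist, whatever its functional form. The same construction shows that preserving Markov independencies is incompatible with preserving even one unconditional independence. In Section 4 we show that the familiar small conflicts, such as the one involving two independent causes of a common effect, vanish once state-by-state combination is abandoned.

## 2 Background: Consensus, Structure, and Means

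Section 2.1 introduces the properties we impose on a combination function. Section 2.2 collects the topological results we use.

### 2.1 Opinion pools and graphical structures

Let $Z$ be a set of $m$ binary events, and write a state as $y\in\{-1,1\}^Z$. Let $\Delta$ be the set of strictly positive distributions over states. There are $n\ge2$ agents, and an *opinion pool* is a function $f:\Delta^n\to\Delta$.

**Property 1 (Unanimity (UNAM))** *$f(P,\dots,P)=P$ for all $P$.*

**Property 2 (Anonymity (ANON))** *Permuting the arguments of $f$ does not change its value.*

**Property 3 (Continuity (CONT))** *$f$ is continuous.*

A *structure* is the graph of a Bayesian network (BN), the graph of a Markov network (MN), or an unconditional independence between two disjoint sets of events. The *model* $M(S)\subseteq\Delta$ consists of the distributions satisfying all independencies asserted by $S$. Every model is closed in $\Delta$, is defined by polynomial equations, and contains the product distributions. A pool *maintains* $S$ if it maps $M(S)^n$ into $M(S)$.

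Every real function of the state is a unique linear combination of the monomials $y_T=\prod_{v\in T}y_v$. Two events *interact* in $P$ if some monomial occurring in $\log P$ contains both. By the Hammersley–Clifford theorem [Lauritzen, 1996], $P$ respects an MN exactly when every interacting pair is an edge. If $P$ respects a BN, every interacting pair lies in a *family*, meaning a node together with its parents.

Two pools satisfying Properties 1–3 are standard. The logarithmic opinion pool (LogOP) with equal weights, $f\propto\prod_iP_i^{1/n}$, maintains every MN [Pennock and Wellman, 1999]. Averaging the conditional probability tables (CPTs) of a fixed complete acyclic graph maintains each of its subgraphs. Tablewise combination is discussed by Matzkevich and Abramson [1992] and by Bradley et al. [2014].

Pennock and Wellman use the name *event independence preservation property* (EIPP) for the requirement that independencies between pairs of events be maintained. Their *Markov independence preservation property* (MIPP) amounts, on $\Delta$, to maintaining every MN. They prove that EIPP is incompatible with UNAM, nondictatorship, and the state-by-state restriction, called *proportional dependence on states* (PDS). Dietrich and List [2017] weaken a related restriction by imposing it only on selected events. We impose no restriction of this kind.

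Without such a restriction, nondictatorship is too weak to exclude anything interesting, which is why we use ANON. Let $\lambda$ be the total variation distance from $P_1$ to the union of all models other than $\Delta$. Then $(1-\lambda)P_1+\lambda P_2$ is continuous, unanimous, and nondictatorial. It maintains every structure, simply by obeying the first agent whenever a structure is at stake. The other two properties are needed as well. Without UNAM we could always return the uniform distribution, and without CONT we could return it whenever the agents disagree.

### 2.2 Means and fixed sets

An *$n$-mean* on a space $K$ is a map $K^n\to K$ satisfying Properties 1–3. Means were studied by Aumann [1944], and arose in social choice in the work of Chichilnisky [1980] and Chichilnisky and Heal [1983]. We use four classical facts. A set is *semialgebraic* if it is described by finitely many polynomial equations and inequalities.

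- **(F1)** A compact connected polyhedron that admits an $n$-mean for some $n\ge2$ is contractible [Eckmann et al., 1962; Weinberger, 2004].
- **(F2)** If a group whose order is a power of two acts by linear maps on a contractible semialgebraic set, then the set of fixed points has the mod 2 homology of a point. This is a case of P. A. Smith's theorem [Bredon, 1972, Chapter III].
- **(F3)** Each connected component of a semialgebraic set is semialgebraic and locally contractible, and deformation retracts onto a subset homeomorphic to a compact polyhedron [Bochnak et al., 1998, Chapters 2 and 9].
- **(F4)** Let $M\subseteq\mathbb R^d$ be locally compact, locally contractible, and contractible. Every continuous map into $M$ from a closed subset of a metrizable space extends continuously to the whole space [Borsuk, 1967].

To apply these facts we must understand the global shape of an intersection of models. Such intersections are known to be complicated in other respects. They can be singular [Drton, 2009]. Li [2024] proves that the independencies implied by two BNs are undecidable, when zero probabilities and arbitrary finite ranges are allowed. The closest geometric work is that of Boege et al. [2021], who combine Markov and unconditional independencies for Gaussian distributions and prove connectedness in several cases. To our knowledge, the literature contains no conditional independence model of strictly positive discrete distributions with a noncontractible component. Constructing one is our main task.

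## 3 Maintaining Two Structures: Example and Impossibility

Section 3.1 illustrates the obstruction using zero probabilities. Section 3.2 finds a similar obstruction among strictly positive distributions, and Section 3.3 expresses it with graphs.

### 3.1 Beliefs with zeros

**Example 1 (Two chains)**

In this example only, allow zero probabilities. Consider the chains
$$A_1\to A_2\to A_3\to A_4\qquad\text{and}\qquad A_2\to A_4\to A_1\to A_3.$$
Each of the six pairs of events is a link in exactly one chain. Let $N$ be the set of distributions respecting both. It contains the arc of distributions $Q_t$ under which all four events occur with probability $t$, and none occurs otherwise.

Fix $0<t<1$ and take $P\in N$ close to $Q_t$. Let $d$ be the largest probability under $P$ of a state in which the events do not all agree. Along any link, the conditional probability of disagreement is $O(d)$. A state with some disagreement has at least three disagreeing pairs, hence at least two in one chain, so its probability is $O(d^2)$. Thus $d=O(d^2)$, which forces $d=0$ if $P$ is close enough.

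The interior of the arc is therefore open in $N$. So we obtain a continuous map $\phi:N\to\mathbb R/\mathbb Z$ by sending $Q_t$ to $t$ and everything else to $0$. Let $\ell$ be a loop that follows the arc and returns through product distributions. Then $\phi\circ\ell$ has degree one.

Suppose that a pool satisfies Properties 1–3 and maintains both chains. By ANON, the map $(s_1,\dots,s_n)\mapsto\phi(f(\ell(s_1),\dots,\ell(s_n)))$ has the same integer degree $k$ in each argument. By UNAM, $nk=1$, which is impossible. □

Chains are also MNs, so this example says that the LogOP's failure on beliefs with disjoint supports cannot be repaired. It says nothing about positive beliefs, for which the LogOP maintains both chains. There we need a different source of loops.

### 3.2 Positive beliefs

For a collection $\mathcal C$ of sets of events, let $L(\mathcal C)$ be the set of positive distributions $P$ such that every monomial in $\log P$ is supported within a member of $\mathcal C$. This set is semialgebraic, because $y_T$ is absent from $\log P$ exactly when $\prod_{y:\,y_T=1}P(y)=\prod_{y:\,y_T=-1}P(y)$.

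We design $\mathcal C$ with so much symmetry that its symmetric distributions have just two parameters. As the first parameter grows, the correlation between two events $A_1$ and $A_2$ leaves zero and later returns to it. In between, the second parameter can cancel the correlation in two ways, and this creates a loop.

Let $E=\mathbb F_2^9$, with points written
$$e=(j,\sigma,\alpha,\beta,\gamma,\delta),\qquad j,\alpha,\gamma\in\mathbb F_2^2,\quad\sigma,\beta,\delta\in\mathbb F_2.$$
A *word* is a function $r:E\to\mathbb F_2$. Its *translate* by $t\in E$ is $(\tau_tr)(e)=r(e+t)$. Brackets denote indicators. Let $R$ be the set of all translates of the following words.

| Type | Words | Distinct translates | Translates equal to 1 at a given $e$ |
|---|---|---|---|
| I | $\delta$ | 2 | 1 |
| II | $[j=0,\ \sigma=0,\ \alpha=0]$ | 32 | 1 |
| III | $\beta$ | 2 | 1 |
| IV | $[j=0]\gamma_1$ and $[j=0]\gamma_2$ | 16 | 2 |
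| V | $q=\delta+\beta\sigma+\gamma\cdot\alpha$ | 128 | 64 |

Translating $q$ adds a linear function of $(\beta,\gamma)$ and a function of $(\sigma,\alpha)$. Hence the span $V$ of $R$ consists of the words
$$c=h(j,\sigma,\alpha)+b\beta+a_j\cdot\gamma+\eta q+\kappa\delta.\tag{1}$$
Here $h:\mathbb F_2^5\to\mathbb F_2$ is arbitrary, $b,\eta,\kappa\in\mathbb F_2$, and there is a vector $a_j\in\mathbb F_2^2$ for each of the four values of $j$. The representation is unique, so $\dim V=43$. The two words of type I have $\kappa=1$. The remaining words span the subspace $V_0$ defined by $\kappa=0$.

Take one event for each of the 180 words in $R$, and one further event $B$. Call this set of events $Z_0$. The events of type I are $A_1$ and $A_2$, with values $y_1$ and $y_2$. Define
$$S_e=\{r\in R:r(e)=1\},\qquad \mathcal C=\{S_e:e\in E\}\cup\big\{\{A_1,B\},\{A_2,B\}\big\}.$$
Each $S_e$ has 69 members. The 512 sets $S_e$ are distinct, since the words in $R$ separate the points of $E$. Our object of study is
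$$X=\{P\in L(\mathcal C): A_1\text{ and }A_2\text{ are independent under }P\}.$$

For a state $y$, let $c_y\in V$ be the sum of the words $r\in R$ with $y_r=-1$. Put
$$\xi_e(y)=(-1)^{\beta\sigma}y_{S_e}=(-1)^{\beta\sigma+c_y(e)},\qquad \Phi=\sum_{e\in E}\xi_e,\qquad\Psi=y_B(y_1+y_2).$$
For real $\theta$ and $w$, let $P_{\theta,w}\propto\exp(\theta\Phi+w\Psi)$. Both parameters can be read from the coefficients of $\log P_{\theta,w}$, so this embeds the plane in $L(\mathcal C)$.

**Lemma 1** *There is a group $\Gamma$ of permutations of the states, of order a power of two, that preserves $L(\mathcal C)$ and $X$, and whose fixed points in $L(\mathcal C)$ are exactly the $P_{\theta,w}$.*

**Proof.** We use two kinds of generators.

*Flips.* Let $F\subseteq R$ be any set of words with sum zero. Considering $\kappa$ shows that $F$ contains both or neither of $A_1,A_2$. The associated flip negates $y_r$ for all $r\in F$, and also negates $y_B$ if $A_1\in F$. It leaves $c_y$ unchanged. Thus it fixes every $\xi_e$, as well as $y_1y_B$ and $y_2y_B$.

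*Shifts.* Let $t\in E$. First move the value of each event $r\in R$ to the event $\tau_tr$, leaving $y_B$ alone. This replaces $c_y$ by $\tau_tc_y$. Now observe that
$$\beta\sigma+\tau_t(\beta\sigma)=t_\sigma\beta+t_\beta\sigma+t_\beta t_\sigma\in V_0.$$
Choose a subset of $R\setminus\{A_1,A_2\}$ with this sum, and negate its events. The resulting map $g_t$ satisfies $\xi_e(g_ty)=\xi_{e+t}(y)$. It exchanges $y_1y_B$ and $y_2y_B$ if $t_\delta=1$, and fixes them otherwise.

Let $\Gamma$ be generated by the flips and shifts. It is a subgroup of the group of all sign changes composed with translations of $R$, so its order is a power of two. Translations permute the members of $\mathcal C$ and preserve the pair $\{A_1,A_2\}$. Therefore $\Gamma$ preserves $L(\mathcal C)$ and $X$. It fixes $\Phi$ and $\Psi$, and so fixes each $P_{\theta,w}$.

Conversely, let $P\in L(\mathcal C)$ be fixed. Every monomial $y_T$ occurring in $\log P$ must be unchanged by every flip.

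Suppose first that $T\subseteq S_e$. Then $T$ meets every zero-sum set $F$ evenly, so its indicator extends from $R$ to a linear functional $\lambda$ on $V$. This functional vanishes on all $r\in R$ with $r(e)=0$. We claim that these words span a hyperplane of $V$. By translation it suffices to consider $e=0$. The words vanishing there include $\delta$, $\beta$, $q$, the eight words $[j=j_0]\gamma_i$, and 31 words of type II. These 42 words are independent by (1), proving the claim. Hence $\lambda$ is either zero or evaluation at $e$, and $T$ is either empty or $S_e$.

Suppose next that $T\subseteq\{A_i,B\}$. The words of types I and II together sum to zero, and the corresponding flip negates $y_1$, $y_2$, and $y_B$. So $T$ is not a singleton.

Thus $\log P$ is a linear combination of $1$, the $\xi_e$, $y_1y_B$, and $y_2y_B$. Invariance under shifts makes the coefficients of the $\xi_e$ equal, and likewise the last two. □

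**Lemma 2** *The set of $(\theta,w)$ with $P_{\theta,w}\in X$ is homeomorphic to a figure eight.*

**Proof.** Fix $y_1$ and $y_2$. Their probability under $P_{\theta,w}$ is proportional to the average of $\exp(\theta\Phi+w\Psi)$ over the other events. Set $\kappa=0$ if $y_1=y_2$, and $\kappa=1$ otherwise. When the other events are uniform, $c_y$ is uniform on $V_0+\kappa\delta$. So the coordinates $h,b,a_j,\eta$ in (1) are independent and uniform.

The exponent of $-1$ in $\xi_e$ is
$$h(j,\sigma,\alpha)+\beta\big(b+(1+\eta)\sigma\big)+\gamma\cdot(a_j+\eta\alpha)+\delta(\eta+\kappa).$$
Summing over $\beta$, $\gamma$, and $\delta$ gives
$$\Phi=16\,[\eta=\kappa]\sum_{j,\sigma,\alpha}(-1)^{h(j,\sigma,\alpha)}\,[b=(1+\eta)\sigma]\,[a_j=\eta\alpha].$$
The average of $\exp(\theta\Phi)$ over $h$ is therefore $(\cosh16\theta)^k$, where $k$ counts the triples $(j,\sigma,\alpha)$ for which all three indicators equal one. There are three cases.

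- If $\eta\ne\kappa$, then $k=0$.
- If $\eta=\kappa=0$, then $\sigma$ is determined and $\alpha$ is free, so $k=4\,|\{j:a_j=0\}|$.
- If $\eta=\kappa=1$, then $\alpha$ is determined by $j$, while $j$ and $\sigma$ are free, so $k=8\,[b=0]$.

Write $\varepsilon=\cosh^4(16\theta)-1$. The overall average of $\exp(\theta\Phi)$ is $(1+D_\kappa)/2$, where
$$D_0=\Big(1+\frac\varepsilon4\Big)^4,\qquad D_1=\frac{1+(1+\varepsilon)^2}{2}.$$
Averaging over $y_B$ contributes a factor $\cosh2w$ if $\kappa=0$, and $1$ if $\kappa=1$. The probability of $(y_1,y_2)$ thus depends only on $\kappa$. Independence holds exactly when its two values agree, that is, when $(1+D_0)\cosh 2w=1+D_1$. Equivalently,
$$\cosh2w=1+\frac{\varepsilon^2\,(32-16\varepsilon-\varepsilon^2)}{256\,(1+D_0)}.\tag{2}$$

Let $\theta^*>0$ be the value at which $\varepsilon=4\sqrt6-8$. The fraction in (2) is zero at $\theta=0$ and $\theta=\pm\theta^*$. It is positive for $0<|\theta|<\theta^*$ and negative for $|\theta|>\theta^*$. The solutions are therefore $w=\pm g(\theta)$ with $|\theta|\le\theta^*$, where $g\ge0$ is continuous and vanishes exactly at those three points. These form two loops meeting at the origin. □

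**Lemma 3** *$X$ has a connected component that is not contractible.*

**Proof.** By Lemmas 1 and 2, the fixed set of $\Gamma$ in $X$ is a figure eight. Being connected, it lies in a single component $X_0$, which $\Gamma$ must preserve. The group acts on distributions by permuting coordinates, hence linearly. If $X_0$ were contractible, (F2) would give the figure eight the mod 2 homology of a point. But its first homology group is $\mathbb F_2^2$. □

Note that the symmetry is used only to study $X$. We never assume that a pool commutes with relabeling events.

### 3.3 Graphical structures

For every $C\in\mathcal C$ and $v\in C$, introduce a new event $v^C$, called a *copy* of $v$. Let $W_C=\{v^C:v\in C\}$, let $W$ be the disjoint union of these blocks, and let $Z=Z_0\cup W$. Then
$$|Z|=181+512\cdot69+4=35{,}513.$$
Define three graphs on $Z$. In the directed ones, a completely connected set is oriented according to any fixed ordering.

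- The MN $U$ connects each block $W_C$ completely, and joins each $v\in Z_0$ to its copies.
- The BN $G$ connects $W$ completely, and gives each $v\in Z_0$ its copies as parents.
- The BN $H$ connects $Z_0$ completely, in an ordering that begins with $A_1,A_2$, except that it omits the edge between these two. It also connects each $W_C$ completely, and makes every member of $C$ a parent of every member of $W_C$.

The graphs $G$ and $H$ read the two layers of $U$ in opposite directions, a device familiar from restricted Boltzmann machines [Hinton et al., 2006]. Let $\pi$ denote marginalization to $Z_0$.

**Lemma 4** *Let $Y=M(U)\cap M(A_1\perp A_2)$. Then*

*(a) $Y=M(G)\cap M(H)$;*

*(b) $\pi(Y)\subseteq X$;*

*(c) for every compact $K\subseteq X$ there is a continuous $\ell:K\to Y$ such that $\pi\circ\ell$ is the identity.*

**Proof.** (a) Let $P\in M(G)\cap M(H)$. An interacting pair lies in a family of $G$, so it consists either of two members of $W$ or of an event and one of its copies. Two members of $W$ share a family of $H$ only if they belong to the same block. Thus $P\in M(U)$. Also $A_1\perp A_2$, since neither has a parent in $H$.

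Conversely, any $P\in M(U)$ factors over the cliques of $U$:
$$P(y)=\prod_{C\in\mathcal C}\Big(g_C\big((y_{v^C})_{v\in C}\big)\prod_{v\in C}k_{C,v}(y_v,y_{v^C})\Big),\tag{3}$$
with positive factors. Given $W$, the events in $Z_0$ are independent, and each depends only on its copies. So $P\in M(G)$. Given $Z_0$, the blocks are independent, and $W_C$ depends only on $C$. If in addition $A_1\perp A_2$, then $P\in M(H)$.

(b) Summing (3) over $W$ leaves a product of positive functions, one on each $C\in\mathcal C$. The independence of $A_1$ and $A_2$ is unaffected.

(c) Assign each permitted monomial, including the constant, to one member of $\mathcal C$ containing its support. This writes each $Q\in K$ as $\prod_C\psi_C$, where $\psi_C$ is a positive function on $\{-1,1\}^C$ that depends continuously on $Q$. For $0<\rho<1$, define
$$(N_\rho g)(y)=\sum_{z\in\{-1,1\}^C}g(z)\prod_{v\in C}\frac{1+\rho y_vz_v}{2}.$$
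The operator $N_\rho$ multiplies each monomial of degree $d$ by $\rho^d$. It is therefore invertible, and its inverse tends to the identity as $\rho\to1$. By compactness, there is a single $\rho<1$ for which $g_C=N_\rho^{-1}\psi_C$ is positive for all $C$ and all $Q\in K$.

Define $\ell(Q)$ by (3), with these $g_C$ and with $k_{C,v}=(1+\rho y_vy_{v^C})/2$. Summing over $W$ gives $\prod_C\psi_C=Q$. Hence $\ell(Q)$ is a positive distribution, lies in $Y$, and has marginal $Q$. □

We can now state the main result.

**Proposition 1** *For every $m\ge35{,}513$ there are BNs $G,H$ and an MN $U$ on $m$ binary events such that, for every $n\ge2$:*

*(a) no pool satisfying UNAM, ANON, and CONT maintains both $G$ and $H$;*

*(b) no such pool maintains both $U$ and the independence $A_1\perp A_2$.*

**Proof.** First let $m=35{,}513$. By Lemma 4(a), a pool $f$ contradicting either statement maps $Y^n$ into $Y$.

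Let $X_0$ be the component from Lemma 3. By (F3), it has a deformation retraction $r$ onto a compact connected polyhedron $K$, which is then not contractible either. Take $\ell:K\to Y$ from Lemma 4(c), and define
$$\mu(Q_1,\dots,Q_n)=\pi\big(f(\ell(Q_1),\dots,\ell(Q_n))\big).$$
This is a continuous, symmetric map from $K^n$ to $X$, and $\mu(Q,\dots,Q)=Q$. Its image is connected and contains $K$, so it lies in $X_0$. Thus $r\circ\mu$ is an $n$-mean on $K$, contradicting (F1).

For larger $m$, add isolated nodes to all three graphs, and let $\ell$ treat them as independent fair coins. □

The proof evaluates $f$ only on $Y^n$. The impossibility therefore persists even if every agent is known in advance to accept both structures.

**Corollary 1** *For $m\ge35{,}513$, no pool satisfies MIPP, EIPP, UNAM, ANON, and CONT.*

**Proof.** Such a pool would maintain $U$ by MIPP, and $A_1\perp A_2$ by EIPP. □

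## 4 Structures That Can Be Maintained Together

We now show that large collections of structures are free of this obstruction. The first step adapts the sufficiency half of the theorem of Chichilnisky and Heal [1983] to several domains at once.

**Lemma 5** *Let $\mathcal S$ be a collection of structures on $Z$. If every intersection of their models is contractible, then for every $n$ some pool satisfying UNAM, ANON, and CONT maintains all of $\mathcal S$.*

**Proof.** List the distinct intersections, together with $\Delta$, as $M_1,\dots,M_k$, with each set preceding its proper supersets. Each is locally compact and, by (F3), locally contractible. So (F4) applies to it.

Let $M^{(n)}$ denote the space of unordered $n$-tuples from $M$. The space $\Delta^{(n)}$ is metrizable. The sets $M_i^{(n)}$ are closed in it, as is the set $D$ of unanimous tuples. Define $f$ on $D$ by UNAM.

Suppose that $f$ is defined and continuous on $D\cup\bigcup_{i<j}M_i^{(n)}$, and maps $M_i^{(n)}$ into $M_i$ for each $i<j$. A point of this domain that lies in $M_j^{(n)}$ is either unanimous or belongs to $(M_i\cap M_j)^{(n)}$ for some $i<j$. The set $M_i\cap M_j$ precedes $M_j$ in the list, so in both cases the point is mapped into $M_j$. By (F4), this partial map extends to a continuous map $M_j^{(n)}\to M_j$. It agrees with $f$ on the overlap of two closed sets, so the enlarged $f$ is continuous. The last step, with $M_k=\Delta$, gives the pool. □

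### 4.1 Unconditional independence

**Proposition 2** *Fix an ordering $A_1,\dots,A_m$. Some pool satisfying UNAM, ANON, and CONT maintains every unconditional independence and every BN consistent with the ordering.*

**Proof.** For $k=m,m-1,\dots,1$ in turn, replace $A_k$ by an independent fair coin with probability $s$, letting $s$ increase from $0$ to $1$. This contracts $\Delta$ to the uniform distribution.

Adding independent noise to one event preserves every unconditional independence. It also preserves each of the given BNs. Indeed, at stage $k$ all later events are already independent fair coins, so the only effect is to change the CPT of $A_k$ from $p$ to $(1-s)p+s/2$. The contraction thus stays within every intersection of these models, and Lemma 5 applies. □

In particular, EIPP is attainable once PDS is dropped. Since the LogOP attains MIPP, each of the two preservation properties in Corollary 1 is feasible alone. Proposition 2 also shows that the MN in Proposition 1(b) cannot be replaced by a BN, or by a decomposable MN.

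### 4.2 Polytrees and Markov networks

A *polytree* is a BN whose underlying undirected graph is a forest. Pennock and Wellman use a polytree on three events to show that the LogOP can destroy BN structure. This defect can be removed without giving up any MN.

**Proposition 3** *Some pool satisfying UNAM, ANON, and CONT maintains every MN and every polytree.*

**Proof.** We verify the hypothesis of Lemma 5. An intersection of MN models is a linear space in the nonconstant coefficients of $\log P$, and so is contractible. Consider then an intersection $M$ involving at least one polytree $G$. For $P\in M$ and $0\le s\le1$, put
$$P_s(y)=\prod_v\Big((1-s)\,P(y_v\mid \mathbf{pa}(v))+s\,P(y_v)\Big),\tag{4}$$
where the parents are taken in $G$ and evaluated at $y$. This moves $P$ continuously to a product distribution. The product distributions form an open cube inside $M$, so it suffices to prove that $P_s\in M$.

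Fix $P$. Delete each edge $u\to v$ for which the CPT of $v$ does not depend on $u$, and call the resulting polytree *reduced*. This does not change (4). From now on, consider only families with at least two members.

The incidence graph between nodes and families is a forest, because contracting the edge from each family to its child gives the underlying graph of the polytree. Hence two families share at most one node. Moreover, a cycle of events in which every consecutive pair shares a family must lie within one family. It follows that two events interact exactly when they share a family and occur together in a monomial of the logarithm of its CPT. In particular, each child interacts with all of its parents.

We also need an elementary fact, a form of weak transitivity for binary variables [Pearl, 1988].

> (∗) Let $p$ be a matrix with entries in $(0,1)$. Both $p$ and its entrywise complement $1-p$ have rank one if and only if $p$ depends only on the row or only on the column.

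Indeed, if $p_{ij}=a_ib_j$, then the $2\times2$ minors of $1-p$ are $-(a_i-a_{i'})(b_j-b_{j'})$.

*Markov networks.* By (∗), two parents of $v$ fail to interact exactly when, for each setting of the other parents, the CPT of $v$ depends on at most one of them. Mixing the CPT with a constant preserves this condition. Thus $P_s$ has no interacting pair that $P$ lacks, and it respects every MN that $P$ respects.

*Other polytrees.* We show that (4) is the same for every polytree that $P$ respects. Suppose that the parents of a node could be split into two nonempty sets with no interaction between them. Apply (∗) to its CPT, with rows and columns indexed by the settings of these two sets. The CPT would not depend on one of the sets, contrary to reducedness. So the parents are connected in the interaction graph, and each family induces either a single edge or a 2-connected subgraph of it.

Now let $G'$ be another reduced polytree for $P$. Every interacting pair shares a family of $G'$. By the observation about cycles, each family of the reduced $G$ lies in a family of $G'$, and vice versa. Distinct families of one polytree share at most one node, so the two collections of families coincide.

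Finally, the parents of a node in a polytree are mutually independent. Writing $P_F$ for the marginal on a family $F$, we can rewrite (4) as
$$P_s(y)=\prod_vP(y_v)\ \prod_F\left((1-s)\frac{P_F(y)}{\prod_{u\in F}P(y_u)}+s\right).$$
This expression depends only on $P$ and the collection of families. So $P_s$ also factors according to $G'$. Hence $P_s\in M$, as required. □

**Corollary 2** *For $m\le3$, some pool satisfying UNAM, ANON, and CONT maintains every BN and every MN.*

**Proof.** A BN on at most three nodes is either a polytree or complete. □

## 5 Conclusions

Dropping state-by-state combination separates two kinds of conflict. Those that involve only unconditional independencies, or only polytrees and Markov networks, disappear. But two Bayesian networks can conflict in a way that no continuous, anonymous, unanimous pool resolves, and so can one Markov network and one independent pair. In these cases, even on strictly positive beliefs, a modeler who honors unanimity and maintains both structures must either treat the agents unequally or accept jumps in the consensus.

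Two questions remain open. Our graphs are large and far from sparse, and we have not tried to minimize them. The least $m$ for which no such pool maintains all BNs lies between $4$ and $35{,}513$. Also, the pools of Section 4 come from an extension theorem, and we do not know whether they can be computed efficiently.
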